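# Network discriminant analysis with many classes and unknown link probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network linear discriminant analysis (NLDA) classifies a node from its predictors and its links. With $K$ classes it has $K^2$ unknown link probabilities, and a sparse network may contain far fewer links than that. Sharp thresholds for classification are determined for $n$ nodes, $\log n\ll K\ll n/\log n$, and a link matrix with independent random entries. They are governed by one explicit function $I(t)$. With $n_0$ training nodes, the optimal misclassification rate for a single new node drops from one to zero when $I(n_0)$ crosses the entropy of its label. An explicit linear rule attains this threshold. For collective classification, including community detection without labels, $I(n_0)$ is replaced by the average of $I$ over $[n_0,n]$. Ignorance of the link matrix starts to matter at $K\asymp\sqrt{n\log n}$, yet almost all nodes can be classified with polynomially fewer links than parameters. The minimax order of the threshold is also obtained for arbitrary link matrices with separated classes.

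**Keywords:** Collective classification; Linear discriminant analysis; Misclassification rate; Stochastic blockmodel

## 1. Introduction

Discriminant rules can lose all their power when too many parameters are estimated (Bickel and Levina, 2004). For network data, this difficulty arises as soon as the classes are numerous. Cai et al. (2018) proposed NLDA, which combines a node's predictors with its numbers of links to each class. They bounded its misclassification rate for two classes with known parameters. They closed by asking how to cope with a growing number of classes, and they also noted the lack of theory for collective classification, which labels all test nodes jointly.

The literature on stochastic blockmodels gives partial answers. For fixed $K$, Abbe and Sandon (2015) attain the exact recovery threshold without knowing the parameters. Choi et al. (2012) fit a general link matrix with $K=O(\sqrt n)$. Consistent estimation of such a matrix requires many more than $K^2$ links (Klopp et al., 2017). Results for larger $K$ mostly use a contrast between within-class and between-class links (Rohe et al., 2014; Chen and Xu, 2016; Chin et al., 2025; Carpentier et al., 2025). The closest work with unstructured parameters is that of Even et al. (2025), who obtain separation rates for Gaussian biclustering up to logarithmic factors. We know of no sharp threshold for a network whose link matrix is unstructured and cannot be estimated.

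This paper provides such thresholds, both for classifying one node at a time and for collective classification. A single formula covers the cases of many, boundedly many, and almost no links per parameter. At one end it reduces to the Kullback–Leibler count familiar from community detection (Banks et al., 2016). At the other end it involves the function that governs graph matching (Wu et al., 2022). When $K=n^\alpha$ and the link probabilities have order $n^{-\gamma}$, with $\alpha,\gamma\in(0,1)$, consistent classification is possible exactly when $\alpha+\gamma<3/2$. Estimating the link matrix requires the stronger condition $2\alpha+\gamma<2$.

Several ingredients are borrowed. Our rules use the Poisson posterior mean of Robbins (1956) and an integrated likelihood, as in Côme and Latouche (2015). Theorem 1 is a network counterpart of the identification capacity of Willems et al. (2003). Coincidence counts are standard for large alphabets (Paninski, 2008; Kelly et al., 2013). The converse uses the area principle of coding theory (Méasson et al., 2008), which also underlies other all-or-nothing results (Niles-Weed and Zadik, 2020; Wu et al., 2022). The main new step controls all false partitions at once, although each is free to fit its own $K^2$ parameters.

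Section 2 introduces the model and treats a single test node. Section 3 contains the main theorem, on collective classification. Section 4 considers arbitrary link matrices, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. Multi-class network linear discriminant analysis

### 2.1. Model and notations

Let $(Y_i,X_i)$, $1\le i\le n$, be independent and identically distributed. The label $Y_i$ is uniform on $[K]=\{1,\dots,K\}$, and $X_i$ is a predictor. Write $\mathbb Y$ and $\mathbb X$ for the two collections, and $A=(a_{ij})$ for the directed adjacency matrix, with $a_{ii}=0$. Given $\mathbb Y$, $\mathbb X$ and a matrix $\xi=(\xi_{kl})$, the links are independent with

$$P(a_{ij}=1\mid\mathbb Y,\mathbb X,\xi)=\rho\,\xi_{Y_iY_j},\qquad c_1\le\xi_{kl}\le c_2,\tag{1}$$

where $0<c_1<1<c_2$ are fixed. For $\rho=n^{-\gamma}$, this is the sparsity assumption of Cai et al. (2018).

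In Sections 2 and 3, the $\xi_{kl}$ are drawn independently of each other and of $(\mathbb Y,\mathbb X)$ from a fixed nondegenerate law $\nu$ with mean one. The statistician knows $\nu$, $\rho$ and $p(k\mid x)=P(Y_i=k\mid X_i=x)$, but does not know $\xi$. The labels of the first $n_0$ nodes are observed. Either $n_0=0$, or the training proportion $r=n_0/n$ stays in a compact subset of $(0,1)$.

Put $m=n/K$. As $n\to\infty$, we assume

$$\rho\to0,\qquad \min(K,m)/\log n\to\infty.\tag{2}$$

The predictors enter through the conditional entropy $h=H(Y_i\mid X_i)$. Their law may depend on $n$, and we assume

$$\liminf h/\log K>0,\qquad E\,|\log p(Y_i\mid X_i)+h|=o(\log K).\tag{3}$$

Finally, define

$$s=\rho m^2,\qquad V=K^2\min(s,s^2)=\min(n^2\rho,\ n^4\rho^2/K^2).$$

Thus $s$ is the mean number of links per unknown parameter.

**Remark 1.** Without predictors, (3) holds with $h=\log K$. For normal predictors with fixed dimension, fixed covariance and bounded means, it holds with $h=\log K-O(1)$. If $X_i$ reveals which of $K^\kappa$ equal groups of classes contains $Y_i$, where $\kappa<1$, it holds with $h=(1-\kappa)\log K$.

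### 2.2. The discriminant rule

For an integer $N\ge0$ and a real $M\ge0$, let

$$\ell(N,M)=\log\int x^Ne^{-(x-1)M}\nu(dx),\qquad \hat\xi(N,M)=e^{\ell(N+1,M)-\ell(N,M)}.$$

Suppose that $\zeta\sim\nu$ and that $N_M$ is Poisson with mean $M\zeta$. Then $\hat\xi(N_M,M)=E(\zeta\mid N_M)$. Define

$$J(M)=E\{\hat\xi(N_M,M)\log\hat\xi(N_M,M)\},\qquad I(t)=2\rho t\,J(\rho t^2/K^2).\tag{4}$$

A node has about $2\rho t$ links with $t$ labelled nodes. The factor $J$ is the information in one such link when the parameters must be learned from those same nodes.

Let $n_l$ be the number of training nodes in class $l$. Among the training nodes, let $N_{kl}$ count the links from class $k$ to class $l$, and let $M_{kl}$ be $\rho$ times the number of possible such links. Put $\hat\xi_{kl}=\hat\xi(N_{kl},M_{kl})$. For a test node $i$, let $d_{i+}^{(l)}$ and $d_{+i}^{(l)}$ count its links to and from the training nodes of class $l$. We assign $i$ to a class maximizing $\delta_k=\log p(k\mid X_i)+W_k$, where

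$$W_k=\sum_{l=1}^K\Big\{d_{i+}^{(l)}\log\hat\xi_{kl}+d_{+i}^{(l)}\log\hat\xi_{lk}-\rho n_l(\hat\xi_{kl}+\hat\xi_{lk}-2)\Big\}.\tag{5}$$

Call a rule *inductive* if it uses only the training data, $X_i$, and the links between $i$ and the training nodes. Let $R_{\rm ind}$ be the smallest misclassification rate of an inductive rule.

**Theorem 1.** *Assume (1)–(3) and $n_0>0$.*

(a) *If $\liminf I(n_0)/h>1$, the misclassification rate of the rule (5) tends to $0$.*

(b) *If $\limsup I(n_0)/h<1$, then $R_{\rm ind}\to1$.*

The proof is in Appendix A.2.

**Remark 2.** Rule (5) is linear in the class-wise degrees, as NLDA is. After training, it costs $O(K)$ operations per link of the test node. Its weights need not estimate $\xi$ well. Indeed, when $s\to0$, all but a vanishing fraction of the counts $N_{kl}$ are zero.

## 3. Collective classification

A *collective* rule may use $A$, $\mathbb X$ and the training labels, with unlimited computation. For a labelling $y\in[K]^n$, let $\mathrm{err}(y)$ be the fraction of test nodes that it misclassifies. When $n_0=0$, this fraction is minimized over permutations of the class names. Let $R_{\rm col}$ be the smallest value of $E\,\mathrm{err}(\hat y)$, and put

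$$\bar I=\frac1{n-n_0}\int_{n_0}^nI(t)\,dt.$$

**Theorem 2.** *Assume (1)–(3), allowing $n_0=0$.*

(a) *If $\liminf\bar I/h>1$, then $R_{\rm col}\to0$.*

(b) *If $\limsup\bar I/h<1$, then $R_{\rm col}\to1$.*

The proof is in Appendix A.3. To interpret the two theorems, set

$$J_\infty=E(\zeta\log\zeta),\qquad \mu=E\zeta^2,\qquad J_0=\mu\log\mu-\mu+1.$$

By Lemma 1 below, $J(M)\to J_\infty$ as $M\to\infty$, and $J(M)\sim J_0M$ as $M\to0$. This gives Table 1.

**Table 1.** Asymptotic critical values of the mean out-degree $n\rho$.

| | $K^2\ll n\log n$ | $K^2\gg n\log n$ |
|---|---|---|
| Inductive | $\dfrac{h}{2rJ_\infty}$ | $K\Big\{\dfrac{h}{2r^3J_0\,n}\Big\}^{1/2}$ |
| Collective | $\dfrac{h}{(1+r)J_\infty}$ | $K\Big\{\dfrac{2h}{(1+r+r^2+r^3)J_0\,n}\Big\}^{1/2}$ |

**Remark 3.** If $\xi$ is revealed, each ordered pair containing a test node carries at most $\{1+o(1)\}\rho J_\infty$ nats. There are at most $n^2-n_0^2$ such pairs. By Fano's inequality, the collective threshold in the first column is therefore necessary for consistency even with known parameters. So ignorance of $\xi$ is free when $K^2\ll n\log n$. When $K^2\gg n\log n$, the required degree is larger by a factor of order $K/\sqrt{n\log n}$.

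**Remark 4.** In the second column, $s\to0$ at the threshold. For example, let $K=n^{0.9}$ and $\rho=n^{-0.55}$. There are $n^{1.8}$ parameters and about $n^{1.45}$ links, yet almost all nodes can be clustered correctly without labels. The evidence consists of pairs of links that join the same two classes. The function $\mu\log\mu-\mu+1$ also gives the dense graph matching threshold of Wu et al. (2022), with $1/\mu$ the density of the parent graph.

**Remark 5.** The ratio $\bar I/I(n_0)$ measures the gain from collective classification. It is asymptotic to $(1+r)/(2r)$ when $s\to\infty$, and to $(1+r+r^2+r^3)/(4r^3)$ when $s\to0$. At $r=0.3$, these values are about $2.2$ and $13.1$. The second is larger because the test nodes also help to learn the parameters.

## 4. Arbitrary link matrices

Now let $\xi$ be deterministic and unknown. We require only (1) and the separation condition

$$\min_{k\ne k'}\sum_l\{(\xi_{kl}-\xi_{k'l})^2+(\xi_{lk}-\xi_{lk'})^2\}\ge c_3K\tag{6}$$

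for a constant $c_3>0$. Put $\theta=\min(1,1/s)$, and define

$$w(N)=1-(1-\theta)^N,\qquad \varphi(N)=N-w(N)/\theta,\qquad \chi(N)=\varphi(N)-Nw(N-1),$$

with $w(0)=\chi(0)=0$. Writing $m_0=n_0/K$, consider the linear discriminant function

$$\tilde\delta_k=\sum_l\Big\{m_0d_{i+}^{(l)}w(N_{kl})+m_0d_{+i}^{(l)}w(N_{lk})+\chi(N_{kl})+\chi(N_{lk})\Big\}.\tag{7}$$

For collective classification, let $\epsilon_n=(\log n/m)^{1/3}$. Let $\mathcal Y$ contain the labellings that agree with the training labels and have all class sizes within $\epsilon_nm$ of $m$. Let $N_{kl}(y)$ count all links from class $k$ to class $l$ under $y$, and set

$$T(y)=\sum_{k,l}\varphi\{N_{kl}(y)\}.$$

When $s\le1$, maximizing $T$ means minimizing the number of ordered pairs of classes joined by a link.

**Theorem 3.** *Assume (2). There are positive constants $c,c',C$ for which the following hold, where (a) and (b) are uniform over matrices satisfying (1) and (6).*

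(a) *If $n_0>0$, maximizing (7) has misclassification rate at most $CKe^{-cV/n}+O(n^{-10})$.*

(b) *A maximizer $\hat y$ of $T$ over $\mathcal Y$ satisfies $E\,\mathrm{err}(\hat y)\le C(n\log K/V)^{1/2}+o(1)$, also when $n_0=0$.*

(c) *Suppose that there are no predictors, $c_3<4(1-c_1)(c_2-1)$, and $V\le c'n\log K$. Then the worst-case risk of every collective rule over these matrices tends to $1$.*

The proof is in Appendix A.4. Thus $V\asymp n\log K$ is the minimax boundary. With training labels, a linear rule that uses no prior attains it up to a constant factor.

## 5. Concluding remarks

We have found sharp inductive and collective thresholds for network classification with many classes and an unknown link matrix. The sharp constants require equally likely classes and a known law $\nu$. Theorem 3 removes the second requirement at the cost of a constant factor.

Two questions remain. First, our collective procedure uses exhaustive search, and we do not know whether polynomial time suffices when $I(n_0)<h<\bar I$. Second, (1) excludes matrices in which each class links to only a few others. For those, the limiting error at bounded degree may lie strictly between zero and one.

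## Appendix

### A.1. Technical lemmas

Write $q=\min(s,1)$ and $v=sq$, so that $V=K^2v$ and $V/n=\rho nq$. The positive constants $c,C$ may change from line to line, and do not depend on $n$ or on the small number $\varepsilon$.

Call $\mathbb Y$ *balanced* if, for all $t\le n$ and all $k$, the number of nodes of class $k$ in $[t]$ is within $\epsilon_nm$ of $t/K$. By Bernstein's inequality and (2), this fails with probability at most $2nKe^{-\epsilon_n^2m/3}=O(n^{-10})$.

Define

$$\Delta(M)=E\ell(N_M,M),\qquad g(t)=K^2\Delta(\rho t^2/K^2).$$

**Lemma 1.** *We have $\Delta'=J$ and $g'=I$. The function $J$ is continuous, nondecreasing and positive on $(0,\infty)$. It satisfies $J(M)\to J_\infty$ as $M\to\infty$ and $J(M)\sim J_0M$ as $M\to0$. Also, $J(\lambda M)/J(M)\to1$ as $\lambda\to1$, uniformly in $M>0$.*

**Proof.** Differentiating the Poisson expectation gives

$$\Delta'(M)=E(\zeta\log\hat\xi)-E(\hat\xi-1)=J(M).$$

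A count with smaller $M$ is obtained by thinning, so Jensen's inequality gives monotonicity. Positivity holds because $\hat\xi$ has mean one and is not constant. Continuity and the limit at infinity follow from bounded convergence.

For small $M$, write $J=E(\hat\xi\log\hat\xi-\hat\xi+1)$. The events $N_M=0$ and $N_M\ge2$ contribute $O(M^2)$. The event $N_M=1$ has probability $M+O(M^2)$, and on it $\hat\xi=\mu+O(M)$. This gives the expansion at zero. The two limits show that $x\mapsto\log J(e^x)$ is uniformly continuous, which is the last claim. ∎

In particular, $\Delta$ and $g$ are increasing and convex, and $\Delta$ is $Cq$-Lipschitz on $[0,4s]$. Moreover, $\bar I\asymp V/n$, and $I(t)\asymp V/n$ whenever $t\asymp n$.

A *block count* is a sum of at most $4m^2$ independent Bernoulli variables with means at most $c_2\rho$. Call a function $f$ on the nonnegative integers *regular* if

$$|f(0)|\le Cv,\qquad |f(1)-f(0)|\le Cq,\qquad \sup_j|f(j+1)-f(j)|\le C.$$

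**Lemma 2.** *Let $N$ be a block count and let $f$ be regular.*

(a) *$|Ef(N)|\le Cv$, and $\log Ee^{\lambda\{f(N)-Ef(N)\}}\le C\lambda^2v$ for $|\lambda|\le1$.*

(b) *Replacing $N$ by a Poisson variable with the same mean changes $Ef(N)$ by at most $C\rho s=o(v)$.*

(c) *If $M\le4s$, then $\ell(\cdot,M)$ is regular and $E|\hat\xi(N,M)-1|\le Cq$.*

**Proof.** (a) If $s\ge1$, the bound on the mean is immediate. Reveal the Bernoulli variables one at a time. A variable $a$ with mean $p$ contributes a martingale increment equal to $a-p$ times a bounded predictable factor. Its conditional log moment generating function is at most $C\lambda^2p$. Summing proves the claim.

If $s<1$, put $Z=f(N)-f(0)$. Since $P(N=j)\le(Cs)^j/j!$, regularity gives $E|Z|+E(Z^2e^{|Z|})\le Cs^2$. Now use $e^x\le1+x+x^2e^{|x|}$.

(b) Bernoulli and Poisson variables with mean $p$ can be coupled with mean absolute difference at most $p^2$. Also, $\rho s/v=\max(\rho,m^{-2})\to0$.

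(c) The increments of $\ell(\cdot,M)$ are $\log\hat\xi(j,M)$, and $c_1\le\hat\xi\le c_2$. As $\nu$ has mean one, $|\ell(0,M)|\le C\min(M,M^2)$ and $|\hat\xi(0,M)-1|\le C\min(M,1)$. Finally, $P(N\ge1)\le Cq$. ∎

By Chernoff's bound, a sum $Z$ of $j$ independent terms as in (a) satisfies, for $x>0$ and $0<\varepsilon\le1$,

$$P\{|Z-EZ|>C(\sqrt{jvx}+x)\}\le2e^{-x},\qquad P(|Z-EZ|>\varepsilon jv)\le2e^{-c\varepsilon^2jv}.\tag{8}$$

For a labelling $y$ and a set $S\subset[n]$, the block $(k,l)$ consists of the ordered pairs of distinct nodes of $S$ labelled $(k,l)$. Let $N^S_{kl}(y)$ be its number of links, and let $M^S_{kl}(y)$ be $\rho$ times its size. Put

$$L_S(y)=\sum_{k,l}\ell\{N^S_{kl}(y),M^S_{kl}(y)\}.$$

Let $Q$ be the law under which all links are independent Bernoulli($\rho$) variables. For the network on $n$ nodes, define

$$D_n(t)=E\,\mathrm{KL}\big(P_{A\mid\mathbb X,Y_1,\dots,Y_t}\,\|\,Q\big).$$

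When the subscript $n$ is varied, $K$, $\rho$ and the law of the predictors are held fixed.

**Lemma 3.** *Suppose $V\asymp n\log K$, and put $x_k(S)=|\{i\in S:Y_i=k\}|/m$. Then*

$$\max_{S\subset[n]}\Big|L_S(\mathbb Y)-\sum_{k,l}\Delta\{sx_k(S)x_l(S)\}\Big|=o_P(V).$$

*Moreover, $D_t(t)=g(t)+o(V)$ for $t\le n$.*

**Proof.** Fix balanced labels. Given $\xi$, apply (8) with $j=K^2$ and take a union bound over the $2^n$ sets $S$. Since $V/n\to\infty$, we may replace $L_S$ by $E(L_S\mid\mathbb Y,\xi)$ with uniform error $o_P(V)$.

This conditional mean is a sum of $K^2$ independent functions of the entries of $\xi$, each bounded by $Cv$. It depends on $S$ only through its class counts, which have at most $(n+1)^K$ values. Hoeffding's inequality bounds the probability of a deviation $\varepsilon V$ by $2e^{-c\varepsilon^2K^2}$. Since $K\gg\log n$, a union bound lets us replace it by $E(L_S\mid\mathbb Y)$. By Lemma 2(b) and the Lipschitz bound on $\Delta$, the latter is $\sum_{k,l}\Delta(sx_kx_l)+o(V)$.

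For the second claim, the likelihood ratio against $Q$ of a block with $P$ pairs and $N$ links is

$$\int x^N\Big(\frac{1-\rho x}{1-\rho}\Big)^{P-N}\nu(dx).$$

Its logarithm differs from $\ell(N,\rho P)$ by at most $C(\rho^2P+\rho N)$. Hence $D_t(t)=EL_{[t]}(\mathbb Y)+O(\rho^2n^2)$, and $\rho^2n^2=\rho sK^2=o(V)$. For balanced labels, the conditional mean of $L_{[t]}$ is $g(t)+o(V)$. The other labels contribute $o(1)$, because $|\ell(N,M)|\le C(N+M)$. ∎

**Lemma 4.** *Suppose $n_0>0$ and $I=I(n_0)\ge c\log K$. For each $\varepsilon>0$, with probability tending to one,*

$$\delta_{Y_i}\ge I-h-\varepsilon I,\qquad \sum_{k\ne Y_i}e^{\delta_k}\le e^{\varepsilon I}.$$

**Proof.** Fix balanced labels, with $Y_i=k_0$. We have $I\asymp\rho mKq$. Also $Kq/\log K\to\infty$: this is clear if $s\ge1$, and otherwise $(Kq)^2=V\ge cn\log K$.

*Step 1: the true class.* The outgoing part of $W_{k_0}$ is the sum over $l$ of the independent terms

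$$d_{i+}^{(l)}\log\hat\xi_{k_0l}-\rho n_l(\hat\xi_{k_0l}-1).$$

The total variation distance between $\mathrm{Bin}(P,p)$ and the Poisson law with the same mean is at most $p\min(1,Pp)$ (Barbour and Hall, 1984). So the $l$th term has mean $\rho n_l\{J(M_{k_0l})+O(\rho q)\}$. By Lemma 2(c), its variance is at most $C(\rho m+\rho^2m^2)q$.

By Lemma 1, the sum has mean $I/2+o(I)$. Its variance is at most $CI+CI^2/(Kq)=o(I^2)$. The incoming part is treated in the same way. Together with (3), this proves the first assertion.

*Step 2: the other classes.* Condition further on $\xi$, $\mathbb X$ and the training network. Using $1+x\le e^x$, we get $Ee^{W_k}\le e^{Z_k}$, where

$$Z_k=\sum_l\rho n_l(\hat\xi_{kl}-1)(\xi_{k_0l}-1)+\sum_l\rho n_l(\hat\xi_{lk}-1)(\xi_{lk_0}-1).$$

Let $k\ne k_0$. Given only the labels, each of these two sums has independent centred terms. They are bounded by $C\rho m$ and have variances at most $C\rho^2m^2q$. Bernstein's inequality yields

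$$P\Big(\max_{k\ne k_0}Z_k>\varepsilon I/2\Big)\le2Ke^{-c\varepsilon^2Kq}\to0.$$

Since $\sum_kp(k\mid X_i)=1$, Markov's inequality gives the second assertion. ∎

Let $\psi(M)=M-(1-e^{-\theta M})/\theta$. For a Poisson count with mean $M$, the means of $\varphi$, $w$ and $\chi$ are $\psi(M)$, $\psi'(M)$ and $\psi(M)-M\psi'(M)$. For $M\le Cs$, we have $0\le\psi\le Cv$, $0\le\psi'\le Cq$ and $\psi''\asymp\theta=v/s^2$.

The functions $\varphi$ and $\chi$ vanish at $0$ and $1$. Their increments at $j\ge1$ are $w(j)$ and $-j\theta(1-\theta)^{j-1}$, so both are regular. The function $bw$ is also regular when $0\le b\le Cs$.

**Lemma 5.** *Fix balanced labels and a matrix $\xi$ satisfying (1) and (6). Let $\mathcal F\subset\mathcal Y$ be a fixed family containing $\mathbb Y$. With probability at least $1-2e^{-n}$, every $y\in\mathcal F$ with $T(y)\ge T(\mathbb Y)$ satisfies*

$$\mathrm{err}(y)\le C\{(\log|\mathcal F|+n)/V\}^{1/2}+o(1).$$

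**Proof.** Apply (8) with $x=\log|\mathcal F|+n$ and take a union bound. Since $\mathrm{err}\le1$, it suffices to prove that, uniformly in $y\in\mathcal Y$,

$$ET(\mathbb Y)-ET(y)\ge cV\,\mathrm{err}(y)-o(V).\tag{9}$$

Let $\bar\xi_{kl}$ be the average of $\xi_{Y_iY_j}$ over all $i,j$ with $y_i=k$ and $y_j=l$. All class sizes are $m\{1+O(\epsilon_n)\}$, so Lemma 2(b) gives

$$ET(y)=m^{-2}\sum_{i,j}\psi(s\bar\xi_{y_iy_j})+o(V).$$

Strong convexity of $\psi$, applied within each block, shows that the left side of (9) is at least $cVG/n^2-o(V)$, where $G=\sum_{i,j}(\xi_{Y_iY_j}-\bar\xi_{y_iy_j})^2$.

Consider the vectors $u_k=(\xi_{kY_j},\xi_{Y_jk})_{j\le n}$ and $\bar u_k=(\bar\xi_{ky_j},\bar\xi_{y_jk})_{j\le n}$. We have $\sum_i\|u_{Y_i}-\bar u_{y_i}\|^2=2G$. By (6), $\|u_k-u_{k'}\|^2\ge c_3n/2$ for $k\ne k'$. Choose $\sigma(k)$ so that $u_{\sigma(k)}$ is nearest to $\bar u_k$, and call $i$ *misplaced* if $Y_i\ne\sigma(y_i)$. Each misplaced node contributes at least $c_3n/8$ to $2G$. Their number $F$ is therefore at most $CG/n$.

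Suppose $n_0>0$. If $\sigma(k)\ne k$, all training nodes of class $k$ are misplaced, and there are at least $rm/2$ of them. Such classes of $y$ contain at most $4F/r$ nodes in total. Hence $y$ has at most $F+4F/r$ errors.

Suppose $n_0=0$. The map $\sigma$ is injective on the classes of $y$ that have fewer than $m/3$ misplaced nodes. The remaining classes contain at most $6F$ nodes. Extending this injection to a permutation leaves at most $7F$ errors.

In both cases $\mathrm{err}(y)\le CG/n^2$, which proves (9). ∎

### A.2. Proof of Theorem 1

Under the assumption of (a), $I-h>2\varepsilon I$ for some fixed $\varepsilon>0$ and all large $n$. By Lemma 4, the true class has the largest score with probability tending to one.

For (b), Lemma 1 gives an $\varepsilon>0$ such that $\limsup I(n_1)/h<1$, where $n_1=\lceil(1+\varepsilon)n_0\rceil$. An inductive rule is a collective rule for the network on $n_1$ nodes. In that network $\bar I\le I(n_1)$, so Theorem 2(b) applies. Its proof below does not use Theorem 1. ∎

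### A.3. Proof of Theorem 2

Deleting links independently lowers $\rho$, so $R_{\rm col}$ is nonincreasing in $\rho$. Also, $\bar I$ increases continuously with $\rho$. We may therefore assume that $\bar I=(1+\eta)h$ in (a) and $\bar I=(1-\eta)h$ in (b), for a fixed $\eta\in(0,1/2]$. Then $V\asymp n\log K$, and the adjusted $\rho$ still tends to zero. Steps 1–3 prove (a), and Steps 4–6 prove (b).

For a set $U$ of test nodes, define

$$\Gamma_U(y)=L_{[n]}(y)-L_{[n]\setminus U}(y)+\sum_{i\in U}\log p(y_i\mid X_i).$$

Fix $\varepsilon>0$. Call $y\in\mathcal Y$ *admissible* if $\Gamma_U(y)\ge\varepsilon\eta nh/2$ for every $U$ with $|U|\ge\varepsilon n$. Let $\hat y$ maximize $T$ among the admissible labellings, and let it be arbitrary if there are none.

*Step 1: the truth is admissible.* Let $S=[n]\setminus U$ and $x_k=x_k(S)$, so that $|U|=m\sum_k(1-x_k)$. For balanced labels, each $x_k$ is within $\epsilon_n$ of $[r,1]$. Moving it into this interval changes the expressions below by $o(V)$.

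Use $x_kx_l\le(x_k^2+x_l^2)/2$ and the convexity of $\Delta$. Then use that $g$ lies below its chord on $[n_0,n]$, whose slope is $\bar I$. This gives

$$\sum_{k,l}\Delta(sx_kx_l)\le\frac1K\sum_kg(nx_k)\le g(n)-|U|\bar I+o(V).$$

By (3), $\sum_i|\log p(Y_i\mid X_i)+h|=o_P(V)$. Lemma 3 now yields, uniformly in $U$,

$$\Gamma_U(\mathbb Y)\ge|U|(\bar I-h)-o_P(V)=\eta h|U|-o_P(V).$$

Thus $\mathbb Y$ is admissible with probability tending to one.

*Step 2: admissible labellings cannot scatter the true classes.* Let $\Xi=(\xi_{kl}-1)$. A $K\times K$ matrix with independent bounded centred entries has operator norm at most $C\sqrt K$ with probability tending to one (Vershynin, 2018, Theorem 4.4.5). Condition on such a $\xi$, on balanced labels, and on $\mathbb X$.

For $y\in\mathcal Y$, let $B_{kl}=|\{i:Y_i=k,\ y_i=l\}|$. Let $U=U(y)$ consist of the test nodes $i$ with $B_{Y_iy_i}\le m/\log K$. We claim that, uniformly in $y\in\mathcal Y$,

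$$E\exp\{L_{[n]}(y)-L_{[n]\setminus U}(y)\}\le e^{o(V)}.\tag{10}$$

The blocks of $y$ are independent. Split block $(k,l)$ into the pairs that avoid $U$, with statistics $(N',M')$, and the pairs that meet $U$, with statistics $(N'',M'')$. Let $z_{kl}$ be the sum of $\rho(\xi_{Y_iY_j}-1)$ over the latter pairs. The factor of this block in (10) is

$$\int x^{N''}e^{-(x-1)M''}\nu'(dx),$$

where $\nu'$ is the probability measure proportional to $x^{N'}e^{-xM'}\nu(dx)$. Its expectation over $N''$ is at most $\int e^{(x-1)z_{kl}}\nu'(dx)$.

If $s\ge1$, this is at most $e^{C|z_{kl}|}$. If $s<1$, then $|z_{kl}|\le Cs$, and it is at most

$$1+|z_{kl}|\,|\hat\xi(N',M')-1|+Cz_{kl}^2.$$

Now average over $N'$ using Lemma 2(c). In both cases, the logarithm of the left side of (10) is at most $Cq\sum_{k,l}|z_{kl}|$.

Let $B_U$ be the table $B$ counted over $U$ only. The matrix $(z_{kl})$ equals

$$\tilde z=\rho\{B_U^\top\Xi B+(B-B_U)^\top\Xi B_U\},$$

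apart from terms with $i=j$, whose total size is at most $C\rho n$. The row and column sums of $B$ are at most $2m$, so $B$ and $B-B_U$ have operator norms at most $2m$. By the definition of $U$, we have $\|B_U\|_F^2\le mn/\log K$. Consequently,

$$\sum_{k,l}|\tilde z_{kl}|\le K\|\tilde z\|_F\le CK\rho m\sqrt K\Big(\frac{mn}{\log K}\Big)^{1/2}=\frac{CsK^2}{\sqrt{\log K}}.$$

Since $qsK^2=V$ and $q\rho n=V/n$, this proves (10).

Next we count the possible pairs consisting of $U(y)$ and the restriction of $y$ to its complement. There are at most $2^n$ choices of $U$. Each row of $B$ has at most $2\log K$ entries exceeding $m/\log K$. List their positions, and choose one of them for each test node outside $U$. The logarithm of the number of pairs is thus at most

$$n\log2+CK\log^2K+n\log(2\log K)=o(n\log K).\tag{11}$$

For each pair, the weights $\prod_{i\in U}p(y_i\mid X_i)$ sum to at most one over the remaining labels. Hence (10) and (11) give

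$$E\sum_{y\in\mathcal Y}e^{\Gamma_{U(y)}(y)}\le e^{o(V)}.$$

By Markov's inequality, with probability tending to one, every admissible $y$ belongs to

$$\mathcal F=\{y\in\mathcal Y:|U(y)|<\varepsilon n\}.$$

*Step 3: selection.* The family $\mathcal F$ depends only on $\mathbb Y$ and contains it. By (11), $\log|\mathcal F|\le\{\varepsilon+o(1)\}n\log K$. Hoeffding's inequality and a union bound over $k,k'$ show that (6) holds with probability tending to one, for any fixed $c_3<4\,\mathrm{var}(\zeta)$.

By Steps 1 and 2, with probability tending to one, $\hat y\in\mathcal F$ and $T(\hat y)\ge T(\mathbb Y)$. Lemma 5 gives $\limsup R_{\rm col}\le C\sqrt\varepsilon$. As $\varepsilon$ is arbitrary, (a) follows.

*Step 4: enlarging the network.* Now let $\bar I=(1-\eta)h$ and $n_0>0$. For $t<t'\le n$, the chain rule gives

$$H(Y_{t+1},\dots,Y_{t'}\mid A,\mathbb X,Y_1,\dots,Y_t)=(t'-t)h-D_n(t')+D_n(t).\tag{12}$$

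By data processing and the convexity of relative entropy, $D_n(t)$ is nondecreasing in $n$.

Put $t=n_0+\lfloor\varepsilon n\rfloor$, with $\varepsilon>0$ small enough that $g(n)-g(t)<(n-t)h$ for large $n$. We claim that

$$D_n(t)\le g(t)+o(V).\tag{13}$$

Fix $\eta'\in(0,1)$, and let $n'$ be the least integer exceeding $n$ such that

$$g(n')-g(t)\ge(1+\eta')(n'-t)h.$$

For $u\ge n$, we have $I(u)\ge(u/n)I(n)\ge uh/(2n)$. Hence $n'\le Cn$, with $C$ independent of $\eta'$. By minimality, the two sides of the last display differ by at most $I(n')=O(\log K)$.

Part (a) applies to the network with $n'$ nodes and $t$ training nodes. By Fano's inequality, the conditional entropy of its test labels is $o(n\log K)$. Apply (12) in that network with $t'=n'$, and use Lemma 3. We obtain

$$D_n(t)\le D_{n'}(t)=g(n')-(n'-t)h+o(V)\le g(t)+C\eta'nh+o(V).$$

Letting $\eta'\downarrow0$ proves (13).

*Step 5: failure of every rule.* Write $H_*=H(Y_n\mid A,\mathbb X,Y_1,\dots,Y_{n_0})$. Lemma 3 gives $D_n(n_0)\ge D_{n_0}(n_0)=g(n_0)+o(V)$. By symmetry, subadditivity of entropy, (12) and (13),

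$$H_*\ge h-\frac{g(t)-g(n_0)}{t-n_0}-o(\log K)\ge h-I(t)-o(\log K).$$

Let $\varepsilon\downarrow0$ and use Lemma 1. With $h_*=h-I(n_0)\ge\eta h$, this gives $H_*\ge h_*-o(\log K)$.

On the other hand, $I(n_0)\asymp\log K$, so Lemma 4 applies. For any fixed $\varepsilon'>0$, list the $\lceil e^{h_*+\varepsilon'\log K}\rceil+1$ classes with the largest $\delta_k$, or all classes if there are fewer. This list contains $Y_n$ with probability tending to one.

For any classifier $\hat Y_n$, distinguish three cases: it is correct; it is wrong and $Y_n$ is listed; it is wrong and $Y_n$ is not listed. Conditioning on the case gives

$$H_*\le\log3+P(\hat Y_n\ne Y_n)(h_*+\varepsilon'\log K)+o(\log K).$$

Comparing the two bounds and letting $\varepsilon'\downarrow0$ shows that $P(\hat Y_n\ne Y_n)\to1$. This proves (b) for $n_0>0$.

*Step 6: no training labels.* Let $n_0=0$. Choose a fixed $r'>0$ so small that the condition in (b) also holds with $\lfloor r'n\rfloor$ training nodes. Given any unsupervised $\hat y$, reveal a uniformly random set of that many labels. Rename the classes of $\hat y$ so as to maximize agreement on this set.

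Apply Hoeffding's inequality for sampling without replacement, with a union bound over the $K!$ permutations. The training and overall agreement rates then differ uniformly by $O_P\{(K\log K/n)^{1/2}\}=o_P(1)$. So the renamed rule has test error $\mathrm{err}(\hat y)+o_P(1)$. By Step 5, $E\,\mathrm{err}(\hat y)\to1$. ∎

### A.4. Proof of Theorem 3

(a) Fix balanced labels, with $Y_i=k_0$. Put $s_0=\rho m_0^2\asymp s$ and $b_l=m_0\rho n_l\xi_{k_0l}$. By (8), the sums $\sum_lb_lw(N_{kl})$ and $\sum_l\chi(N_{kl})$ are within $\varepsilon Kv$ of their means, except with probability $4e^{-c\varepsilon^2Kv}$.

Condition on a training network for which this holds. Then $\sum_lm_0d_{i+}^{(l)}w(N_{kl})$ is a sum of independent variables in $[0,m]$, one for each training node. Its mean is $\sum_lb_lw(N_{kl})\le CKv$. By Bernstein's inequality, it deviates from this mean by more than $\varepsilon Kv$ with probability at most $2e^{-c\varepsilon^2Kv/m}$. Note that $Kv/m=V/n$.

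Use Lemma 2(b) and a union bound over $k$. Except with probability $CKe^{-c\varepsilon^2V/n}$, the outgoing part of every $\tilde\delta_k$ is within $4\varepsilon Kv$ of

$$\sum_l\{\psi(s_0\xi_{kl})+s_0(\xi_{k_0l}-\xi_{kl})\psi'(s_0\xi_{kl})\}.$$

By strong convexity, this is smaller than its value at $k=k_0$ by at least $cv\sum_l(\xi_{kl}-\xi_{k_0l})^2$. The incoming part obeys the same bound with columns in place of rows. By (6), a small fixed $\varepsilon$ makes $k_0$ the unique maximizer.

(b) Apply Lemma 5 with $\mathcal F=\mathcal Y$, for which $\log|\mathcal F|\le n\log K$.

(c) Let $\nu$ be the law on $\{c_1,c_2\}$ with mean one. Its variance is $(1-c_1)(c_2-1)$, so (6) holds with probability tending to one, as in Step 3 of Appendix A.3. For small $c'$, we have $\bar I\le CV/n\le h/2$. By Theorem 2(b), the risk averaged over $\xi$ tends to one. Hence so does the worst-case risk. ∎
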